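# Monotonicity and Its Failure for Geometric Effective Sample Size on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric effective sample size (gESS) counts the particles of a weighted measure that remain distinguishable after heat diffusion. Such a count should decrease as the resolution becomes coarser. We prove that it does on all real, complex, and quaternionic Grassmannians, on the groups $SO(p)$ and $Sp(p)$, and on all compact Hermitian or rank-one symmetric spaces. The underlying result is a monotone likelihood ratio between diffusion time and every principal angle. It also gives a Harnack inequality with the optimal constant for each pair of times. The proof combines total positivity with a duality that inverts the repulsion between angles. We then show that the property fails on homogeneous manifolds. On compact Lie groups with left-invariant metrics of positive Ricci curvature, smoothing can increase gESS by an arbitrarily large factor. On compact flat manifolds, the gESS of $n$ atoms can rise from nearly $1$ to nearly $n$ between any two prescribed scales.

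## 1 INTRODUCTION

Let $\mathcal M$ be a compact, connected Riemannian manifold without boundary. Write $k_t$ for the kernel of $e^{t\Delta}$ relative to normalized volume $\nu$. For a probability measure $\sum_{i=1}^n w_i\delta_{x_i}$, You and Cho (2026) define

$$
s_t(x,y)=\frac{k_{2t}(x,y)}{\sqrt{k_{2t}(x,x)k_{2t}(y,y)}},\qquad
\mathrm{gESS}_w(t)=\Big[\sum_{i,j}w_iw_js_t(x_i,x_j)\Big]^{-1}.
$$

They show that $1\le\mathrm{gESS}_w(t)\le n$. As $t\downarrow0$, the curve tends to the ordinary effective sample size (ESS) after duplicates are merged. As $t\to\infty$, it tends to one.

Reading this curve as a particle count presumes that it decreases between these limits. Otherwise, particles that have merged can be separated by further blurring. You and Cho note that their results do not give monotonicity on nonhomogeneous manifolds. The homogeneous case is also undecided by their results. There, gESS is the product of an increasing effective volume and the decreasing heat trace.

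Two equally weighted atoms have gESS equal to $2/\{1+s_t(x,y)\}$. Hence, gESS is nonincreasing for every weighted measure exactly when

$$
t\mapsto s_t(x,y)\ \text{ is nondecreasing for all }x,y\in\mathcal M. \tag{1}
$$

On homogeneous manifolds, (1) is the *monotonic diffusion* property of Price (2016).

**Contributions.** We obtain three main results. First, we prove (1) for Grassmannians, rotation groups, symplectic groups, and compact Hermitian symmetric spaces, in every dimension and rank. We prove the stronger likelihood-ratio ordering in all principal angles. Second, we disprove (1) for homogeneous manifolds, even under positive Ricci curvature. Third, we show that flat manifolds attain the largest possible failure. Thus, neither homogeneity nor local symmetry can replace the global structure used in the first result. All proofs are in the appendix.

## 2 RELATED WORK

**Monotonic diffusion.** Peres asked whether $k_t(x,y)/k_t(x,x)$ increases with time on vertex-transitive graphs. Regev and Shinkar (2016) gave a counterexample on a lamplighter graph. Monotonicity holds on flat tori (Regev and Stephens-Davidowitz, 2017) and on abelian Cayley graphs (Price, 2016). Price suggested that a stronger inequality, implying (1), might hold on all symmetric spaces of compact type. He tested it numerically on $S^2$ and $\mathbb{RP}^2$. He also recorded Cheeger's nonhomogeneous example, in which the asymmetric ratio exceeds one. That argument cannot apply to $s_t$, which is at most one. We know of no earlier homogeneous Riemannian counterexample, and no earlier proof of (1) on an irreducible compact symmetric space of higher rank.

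**Total positivity and duality.** Likelihood-ratio ordering in time is classical for one-dimensional processes started at an endpoint (Karlin, 1964). The rank-one case of our theorem is of this kind. In higher rank, the angles form a $\beta$-Jacobi process (Demni, 2010). We use the total positivity theorem of Karlin and McGregor (1959) and the continuous four functions theorem of Karlin and Rinott (1980), whose discrete form is due to Ahlswede and Daykin. We also use a known kernel identity for Calogero–Sutherland operators (Serban, 1997; Hallnäs and Langmann, 2010). The new step is to use this identity to transfer an ordering to parameters where the direct positivity argument fails.

**Spatial monotonicity.** Alonso-Orán et al. (2018) asked when heat kernels decrease along minimizing geodesics. Burchard and Martínez (2025) showed that this property is rare and asked which further examples exist. Our theorem supplies examples of arbitrary rank.

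## 3 PRINCIPAL ANGLES AND JACOBI OPERATORS

Fix $a,b,\kappa>0$. For either sign, put $\sigma_\pm(y)=y(1\pm y)$ and $\tau_\pm(y)=b\pm(a+b)y$. In $\ell$ variables, define

$$
\mathcal L^\pm_{a,b,\kappa}=\sum_{i=1}^{\ell}\{\sigma_\pm(y_i)\partial_i^2+\tau_\pm(y_i)\partial_i\}
+2\kappa\sum_{i\ne j}\frac{\sigma_\pm(y_i)}{y_i-y_j}\,\partial_i .
$$

This operator preserves symmetric polynomials and does not raise their degree. Therefore, $e^{t\mathcal L^\pm}$ is defined on them by a matrix exponential.

Let $I_-=[0,1]$ and $I_+=[0,\infty)$. Let $W_\pm$ consist of the tuples $y_1<\dots<y_\ell$ in the interior of $I_\pm$. Vectors are ordered coordinatewise.

**Definition 1 (Jacobi type).** A compact, connected, homogeneous Riemannian manifold $\mathcal M$ with base point $o$ has *Jacobi type* if there are constants $a,b,\kappa,\gamma>0$ and a continuous map $z:\mathcal M\to\overline{W_-}\subset[0,1]^r$ such that:

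1. $z(x)=(1,\dots,1)$ exactly when $x=o$.
2. For every symmetric polynomial $F$, the function $F\circ z$ is smooth and $\Delta(F\circ z)=\gamma\,(\mathcal L^-_{a,b,\kappa}F)\circ z$.

Write $z_i=\cos^2\theta_i$ with $\theta_i\in[0,\pi/2]$. We call the $\theta_i$ the *principal angles* of $x$.

On Grassmannians, these are the usual angles between subspaces. On the matrix groups, the paired eigenvalues are $e^{\pm2\mathrm i\theta_j}$. On unit spheres, $\theta$ is half the geodesic distance.

**Proposition 2 (Examples).** *The following spaces have Jacobi type under any constant multiple of their standard metrics.*

| Space | Rank | $a$ | $b$ | $\kappa$ |
|---|---|---|---|---|
| $S^m$ | $1$ | $m/2$ | $m/2$ | any |
| $\mathbb{OP}^2$ | $1$ | $8$ | $4$ | any |
| $\mathrm{Gr}_r(\mathbb F^p)$, $2r\le p$, $\beta=\dim_{\mathbb R}\mathbb F\in\{1,2,4\}$ | $r$ | $\beta(p-2r+1)/2$ | $\beta/2$ | $\beta/2$ |
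| $SO(2r)$ | $r$ | $1/2$ | $1/2$ | $1$ |
| $SO(2r+1)$ | $r$ | $3/2$ | $1/2$ | $1$ |
| $Sp(r)$ | $r$ | $3/2$ | $3/2$ | $1$ |
| Irreducible Hermitian symmetric, compact type | $r$ | $1+m_1/2$ | $1$ | $m_2/2$ |

*In the last row, $m_1$ and $m_2$ are the multiplicities of the roots $\theta_i$ and $\theta_i\pm\theta_j$. In rank one, $\kappa$ is irrelevant.*

The list includes all projective spaces, and hence the spaces of axes and planar shapes.

## 4 MONOTONICITY OF GEOMETRIC EFFECTIVE SAMPLE SIZE

Our main theorem says that additional diffusion favors larger angles.

**Theorem 3 (Monotone likelihood ratio).** *Let $\mathcal M$ have Jacobi type, and let $0<t_1<t_2$. If $\theta_i(x)\ge\theta_i(x')$ for every $i$, then*

$$
\frac{k_{t_2}(o,x)}{k_{t_1}(o,x)}\ \ge\ \frac{k_{t_2}(o,x')}{k_{t_1}(o,x')}. \tag{2}
$$

*In particular, $\mathcal M$ satisfies (1).*

The inequality holds at all times and includes points on the cut locus.

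**Corollary 4 (gESS and an optimal Harnack inequality).** *Let $\mathcal M$ be a finite Riemannian product of manifolds of Jacobi type and flat tori.*

*(i) Suppose a weighted measure has at least two distinct support points, with merged masses $\alpha_j>0$. Then $\mathrm{gESS}_w$ is a strictly decreasing bijection from $(0,\infty)$ onto $(1,\,1/\sum_j\alpha_j^2)$.*

*(ii) Let $Z(t)=\operatorname{tr}e^{t\Delta}$, and let $p_t(x)=\int k_t(x,y)\,dP(y)$ for a probability measure $P$. For $0<t_1<t_2$,*

$$
p_{t_1}(x)\le\frac{Z(t_1)}{Z(t_2)}\,p_{t_2}(x).
$$

*Equality holds for $P=\delta_x$.*

Part (i) assigns a unique resolution to each attainable particle count. It also shows that gESS values on a grid bound the curve between grid points. Part (ii) is equivalent to the Li–Yau type bound $\partial_t\log p_t\ge Z'(t)/Z(t)$, which is attained at every time.

**Corollary 5 (Geodesic monotonicity).** *On every space in Proposition 2, $k_t(o,\cdot)$ is nonincreasing along every minimizing geodesic from $o$, for every $t>0$.*

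## 5 TOTAL POSITIVITY AND DUALITY

The parameter $\kappa$ measures repulsion between principal angles. The proof of Theorem 3 separates strong and weak repulsion.

**Proposition 6 (Strong repulsion preserves monotone ratios).** *Fix either sign and let $\kappa\ge1$. Write $T_t=e^{t\mathcal L^\pm_{a,b,\kappa}}$ and $W=W_\pm$.*

*(i) If a symmetric polynomial $F$ is nonnegative on $W$, so is $T_tF$. The same holds for strict positivity.*

*(ii) Let $F(y)=\prod_i\phi(y_i)$, where the polynomial $\phi$ is positive in the interior of $I_\pm$. Let $G$ be a symmetric polynomial with $G/F$ nonnegative and nonincreasing on $W$. Then*

$$
T_tG(y')\,T_tF(y)\le T_tG(y)\,T_tF(y')\qquad\text{for }y\le y'\text{ in }\overline W. \tag{3}
$$

The proof represents repulsion by a potential proportional to $\kappa(\kappa-1)$. This potential has the wrong sign when $\kappa<1$. That range includes real Grassmannians, where $\kappa=1/2$. We treat it by passing to a particle system on the half-line with repulsion $1/\kappa$.

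**Proposition 7 (Duality; Serban, 1997; Hallnäs and Langmann, 2010).** *Let*

$$
\Pi(z,y)=\prod_{i=1}^r\prod_{j=1}^N(z_i+y_j),\qquad C_N=rN\{N-1+a+b+\kappa(r-1)\}.
$$

*With the left operator acting on $z$ and the right operator acting on $y$,*

$$
\mathcal L^-_{a,b,\kappa}\Pi=\big(\kappa\,\mathcal L^+_{a/\kappa,\,b/\kappa,\,1/\kappa}-C_N\big)\Pi. \tag{4}
$$

After normalization, $\Pi(z(x),0)=\prod_i z_i(x)^N$ converges to a point mass at $o$ as $N\to\infty$. The heat kernel is therefore a limit of expectations over $N$ dual particles started at zero.

## 6 FAILURE ON HOMOGENEOUS AND FLAT MANIFOLDS

### 6.1 Homogeneous manifolds

**Theorem 8 (Homogeneous counterexample).** *For every $R>1$, there are a compact, connected Lie group with a left-invariant metric of positive Ricci curvature, an equally weighted finite measure, and times $t_1<t_2$ such that*

$$
\mathrm{gESS}_w(t_2)>R\,\mathrm{gESS}_w(t_1).
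$$

*In particular, $k_t(x,y)/k_t(x,x)$ need not be nondecreasing on a compact homogeneous Riemannian manifold.*

The construction starts from an obtuse triangle in $SU(2)$.

**Proposition 9 (Obtuse triangle).** *There are a left-invariant metric of positive Ricci curvature on $SU(2)$ and a point $x$ such that*

$$
\operatorname{dist}(1,-x)^2>\operatorname{dist}(1,x)^2+\operatorname{dist}(1,-1)^2. \tag{5}
$$

At a small time $t_0$, inequality (5) implies that identifying $g$ with $-g$ lowers the overlap between $1$ and $x$. We attach many round factors so that this identification takes effect abruptly at $t_0$. Regev used a similar distance comparison to disprove Price's stronger inequality on hyperbolic space (Price, 2016, Appendix C).

### 6.2 Flat manifolds

Flat tori satisfy (1). Their finite quotients can violate it as strongly as the bounds $1\le\mathrm{gESS}_w\le n$ allow.

**Theorem 10 (Maximal failure without curvature).** *Fix $n\ge2$, $\eta>0$, and $0<t_1<t_2$. There are a compact, connected, flat manifold and $n$ equally weighted atoms such that*

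$$
\mathrm{gESS}_w(t_1)<1+\eta,\qquad \mathrm{gESS}_w(t_2)>n-\eta .
$$

## 7 DISCUSSION

On the standard spaces of directions, axes, planar shapes, rotations, and subspaces, gESS decreases with scale as a particle count should. Elsewhere, a small gESS at one scale need not imply a small gESS at coarser scales. A constant diagonal normalization does not prevent this. If monotonicity is required on an arbitrary manifold, one can use the overlap $\int\{k_t(x,u)k_t(y,u)\}^{1/2}d\nu(u)$. It is nondecreasing by the data-processing inequality, but requires integration over the manifold.

We have not proved (1) on every compact symmetric space. The argument does not cover unitary groups, spin groups and oriented Grassmannians of general rank, or most exceptional spaces. It also leaves Price's stronger inequality open. Our counterexamples use high dimensions, and we do not know the smallest dimension in which (1) fails. Homogeneous manifolds of nonnegative sectional curvature remain another open case.

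## A PROOFS

### A.1 Proof of Proposition 2

Each listed space is symmetric. A maximal flat through $o$ is the torus $\mathbb R^r/\pi\mathbb Z^r$, with coordinates $\theta$ and a multiple of the Euclidean metric. On a Grassmannian, this flat rotates $r$ lines in orthogonal planes. On a group, it is the maximal torus. In rank one, it is a closed geodesic. On a Hermitian space, it is a product of great circles in the polysphere $(\mathbb{CP}^1)^r$ (Wolf, 1972).

Every isotropy orbit meets the flat and determines the multiset $\{\cos^2\theta_i\}$. This defines $z$ and gives condition 1.

For spheres, Grassmannians, and groups, symmetric polynomials in $z$ are polynomials in the entries of the vector, projection, or group element. The other spaces are simply connected. There, Weyl-invariant trigonometric polynomials are finite combinations of zonal spherical functions (Helgason, 1984, Chapter V). Thus, $F\circ z$ is smooth in every case. In particular, the ordered vector $z$ is continuous.

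The positive restricted roots are $\theta_i$, $2\theta_i$, and $\theta_i\pm\theta_j$ for $i<j$. Their multiplicities are $2(a-b)$, $2b-1$, and $2\kappa$, where zero means that the root is absent. Up to a positive constant, the radial Laplacian is $J^{-1}\sum_i\partial_{\theta_i}(J\partial_{\theta_i})$, with $J=\prod_{\alpha>0}|\sin\alpha(\theta)|^{m_\alpha}$ (Helgason, 1984, Chapter II, §3). Here,

$$
J\propto\prod_i\sin^{2a-1}\theta_i\,\cos^{2b-1}\theta_i\prod_{i<j}|\cos^2\theta_i-\cos^2\theta_j|^{2\kappa}.
$$

The substitution $z_i=\cos^2\theta_i$ turns this operator into $4\mathcal L^-_{a,b,\kappa}$. Condition 2 follows at regular points, and then everywhere by continuity. ∎

### A.2 Proof of Proposition 6

A nonnegative function is *multivariate totally positive* (MTP$_2$) if $f(u)f(v)\le f(u\wedge v)f(u\vee v)$. Here, $\wedge$ and $\vee$ are coordinatewise minimum and maximum. Products of MTP$_2$ functions are MTP$_2$. We use two published results.

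* A continuous transition density $q_h(u,v)$ of a one-dimensional diffusion is MTP$_2$ in $(u,v)$ (Karlin and McGregor, 1959).
* Suppose nonnegative measurable functions on a product of intervals satisfy $f_1(u)f_2(v)\le f_3(u\wedge v)f_4(u\vee v)$ for all $u,v$. Then $\int f_1\int f_2\le\int f_3\int f_4$ (Karlin and Rinott, 1980, Theorem 2.1).

We drop the sign from $\sigma$, $\tau$, $I$, and $\mathcal L$.

*Step 1: a representation by independent diffusions.* Put

$$
\mathcal L_0=\sum_i\{\sigma(y_i)\partial_i^2+\tau(y_i)\partial_i\},\qquad \Psi(y)=\prod_{i<j}(y_j-y_i)^\kappa .
$$

Differentiation gives $\mathcal L_0\Psi=(V+c)\Psi$ for a constant $c$, where

$$
V(y)=\kappa(\kappa-1)\sum_{i<j}\frac{\sigma(y_i)+\sigma(y_j)}{(y_j-y_i)^2}\ge0.
$$

Indeed, the remaining terms are first divided differences of the linear function $\tau$ and second divided differences of the quadratic $\sigma$. The product rule now gives

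$$
\Psi\,\mathcal LF=(\mathcal L_0-V-c)(\Psi F). \tag{6}
$$

Let $Y$ start at $y\in W$ and have independent coordinates solving $dY_i=\tau(Y_i)\,dt+\sqrt{2\sigma(Y_i)}\,dB_i$ on $I$. These equations have unique solutions by the Yamada–Watanabe criterion. Their coefficients grow at most linearly, so $\sup_{u\le t}|Y(u)|$ has all moments. Since $a,b>0$, each finite endpoint is an entrance or instantaneously reflecting boundary. The transition laws therefore give the endpoints no mass. They have continuous densities $q_h$ in the interior (Itô and McKean, 1965, §4.11).

Let $\zeta$ be the first time two coordinates meet. We claim that every symmetric polynomial $F$ satisfies

$$
\Psi(y)\,T_tF(y)=e^{-ct}\,\mathbb E_y\Big[(\Psi F)(Y(t))\,e^{-\int_0^tV(Y(u))\,du};\ \zeta>t\Big]. \tag{7}
$$

By (6) and Itô's formula,

$$
u\mapsto e^{-cu-\int_0^uV(Y(v))\,dv}\,(\Psi\,T_{t-u}F)(Y(u))
$$

is a local martingale when stopped as the smallest gap reaches $1/j$. Since $V\ge0$, it is bounded by a polynomial in $\sup_{u\le t}|Y(u)|$, uniformly in $j$. Take expectations and let $j\to\infty$. Paths with $\zeta\le t$ contribute zero because $\Psi$ vanishes at collisions. This proves (7).

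With positive probability, the coordinates remain in disjoint interior intervals until time $t$. Thus, (7) proves both statements in (i).

*Step 2: total positivity of the weights.* The set $W$ is closed under $\wedge$ and $\vee$. For $u<v$, we have $\partial_u\partial_v\log(v-u)>0$. With $Q=u+v\pm2uv$, we also have

$$
\partial_u\partial_v\frac{\sigma_\pm(u)+\sigma_\pm(v)}{(v-u)^2}
=\mp\frac{2}{(v-u)^2}-\frac{6Q}{(v-u)^4}\le0.
$$

The inequality is immediate for the upper sign. For the lower sign, $Q=v-u+2u(1-v)\ge(v-u)^2$.

A rectangle whose two incomparable corners lie in $\{u<v\}$ lies entirely in that region. Integrating the mixed derivatives over such rectangles shows that $\mathbf 1_W\Psi$ and $\mathbf 1_We^{-hV}$ are MTP$_2$ for $h>0$.

*Step 3: discretization.* Let $F,G$ be as in (ii), and put $h=t/K$. For a path $\omega=(y^1,\dots,y^K)$ with initial point $y^0$, define

$$
\Lambda(y^0,\omega)=(\Psi F)(y^K)\prod_{j=1}^K\Big\{\mathbf 1_W(y^j)\,e^{-hV(y^j)}\prod_iq_h(y_i^{j-1},y_i^j)\Big\}.
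$$

This weight is understood to be zero unless $\omega\in W^K$. It is MTP$_2$ in all variables, by Step 2 and the product form of $F$. Put $g(\omega)=(G/F)(y^K)$ on $W^K$, and zero elsewhere. Since $g$ is nonincreasing on $W^K$, any $y\le y'$ in $W$ satisfy

$$
\Lambda(y,\omega)\,\Lambda(y',\omega')\,g(\omega')
\le\Lambda(y,\omega\wedge\omega')\,g(\omega\wedge\omega')\,\Lambda(y',\omega\vee\omega').
$$

The four functions theorem gives

$$
\int\Lambda(y,\cdot)\int\Lambda(y',\cdot)\,g\ \le\ \int\Lambda(y,\cdot)\,g\int\Lambda(y',\cdot). \tag{8}
$$

*Step 4: passage to the limit.* Each integral in (8) is an expectation over $Y$ observed on the time grid. On $\{\zeta>t\}$, the Riemann sums of $V(Y)$ converge to its integral. The event $\{\zeta=t\}$ is null.

On $\{\zeta<t\}$, two colliding coordinates almost surely cross immediately. To see this, restart them at the collision by the strong Markov property. They differ almost surely at each fixed positive time. Hence, at least one of their two strict orders occurs at arbitrarily small times. By exchangeability and Blumenthal's zero–one law, both orders do so almost surely. The path thus leaves $W$ on an open time interval before $t$. Every sufficiently fine grid detects this exit.

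Dominated convergence now identifies the limits in (8) with the expectations in (7) for $F$ and $G$. Cancelling $e^{2ct}\Psi(y)\Psi(y')$ proves (3) on $W$. For points in $\overline W$, apply this to $(1-\eta)y+\eta y^*$ and $(1-\eta)y'+\eta y^*$, with $y^*\in W$, and let $\eta\downarrow0$. ∎

### A.3 Proof of Proposition 7

We include the calculation to fix the parameters. Write $\mathcal L^\pm_{a,b,\kappa}=A^\pm+E^\pm+\kappa B^\pm$, separating the second-order, drift, and interaction terms. Minus operators act on $z$, and plus operators act on $y$. With $X_{ij}=(z_i+y_j)^{-1}$, partial fractions give

$$
\sigma_-(z_i)X_{ij}X_{il}=-1+\frac{\sigma_+(y_j)X_{ij}-\sigma_+(y_l)X_{il}}{y_j-y_l}\qquad(j\ne l),
$$

$$
\sigma_+(y_j)X_{ij}X_{lj}=1+\frac{\sigma_-(z_i)X_{ij}-\sigma_-(z_l)X_{lj}}{z_i-z_l}\qquad(i\ne l).
$$

Also, $\{\tau_-(z_i)-\tau_+(y_j)\}X_{ij}=-(a+b)$. Summing these identities and multiplying by $\Pi$ yields

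$$
\begin{aligned}
A^-\Pi&=\{B^+-rN(N-1)\}\Pi,\\
B^-\Pi&=\{A^+-Nr(r-1)\}\Pi,\\
E^-\Pi&=\{E^+-(a+b)rN\}\Pi.
\end{aligned}
$$

Therefore, $\mathcal L^-_{a,b,\kappa}\Pi=(\kappa A^++E^++B^+-C_N)\Pi$, which is (4). ∎

### A.4 Proof of Theorem 3

Write $\mathcal L=\mathcal L^-_{a,b,\kappa}$. For $N\ge1$, put $F_N(z)=\prod_iz_i^N$ and $u_t=e^{t\mathcal L}F_N$. We first prove

$$
u_{t_2}(z)\,u_{t_1}(z')\ge u_{t_1}(z)\,u_{t_2}(z')\qquad\text{for }z\le z'\text{ in }\overline{W_-}. \tag{9}
$$

By continuity, it suffices to take $z,z'\in W_-$.

*Case $\kappa\ge1$.* Direct calculation gives

$$
G:=(\mathcal L+C_N)F_N=N(N-1+b)\Big(\sum_i\frac1{z_i}\Big)F_N.
$$

Thus, $G/F_N$ is nonnegative and nonincreasing. By Proposition 6, $u_t>0$ on $W_-$, and

$$
\frac{e^{t\mathcal L}G}{u_t}=\partial_t\log u_t+C_N
$$

is nonincreasing in $z$. Integration from $t_1$ to $t_2$ proves (9).

*Case $\kappa<1$.* Let $S_t=\exp(\kappa t\,\mathcal L^+_{a/\kappa,b/\kappa,1/\kappa})$, acting in $N$ variables. Proposition 6 applies to $S_t$ because $1/\kappa>1$. The two operators in (4) commute, since they act on different variables. We may therefore iterate (4), sum the exponential series, and set $y=0$. This gives

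$$
u_t(z)=e^{-C_Nt}\,\{S_t\Pi(z,\cdot)\}(0). \tag{10}
$$

Take $F=\Pi(z,\cdot)$ and $G=\Pi(z',\cdot)$. The function $F$ has the required product form. Each factor $(z_i'+y_j)/(z_i+y_j)$ of $G/F$ is positive and nonincreasing in $y_j$. Apply (3) with the smaller point equal to $0$. It shows that the symmetric polynomial

$$
H=(S_{t_1}G)(0)\,S_{t_1}F-(S_{t_1}F)(0)\,S_{t_1}G
$$

is nonnegative on $\overline{W_+}$. Proposition 6(i) and continuity give $(S_{t_2-t_1}H)(0)\ge0$. By (10), this is (9).

*The heat kernel.* Condition 2 of Definition 1 and uniqueness for the heat equation give $e^{t\Delta}(F_N\circ z)=u_{\gamma t}\circ z$. The continuous function $\prod_iz_i(x)$ is nonnegative and has its unique maximum at $o$. Hence, the probability measures proportional to $(F_N\circ z)\,d\nu$ converge weakly to $\delta_o$. It follows that

$$
\frac{u_{\gamma t}(z(x))}{\int F_N\circ z\,d\nu}\longrightarrow k_t(o,x)\qquad(N\to\infty).
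$$

The hypothesis on the angles says that $z(x)\le z(x')$. Applying (9) at times $\gamma t_1,\gamma t_2$ and taking the limit proves (2).

Finally, take $x'=o$. Then $k_t(o,x)/k_t(o,o)$ is nondecreasing in $t$. Homogeneity gives (1). ∎

### A.5 Proofs of Corollaries 4 and 5

Flat tori satisfy (1) (Regev and Stephens-Davidowitz, 2017). Overlaps multiply under Riemannian products. Thus, every manifold in Corollary 4 satisfies (1).

For $x\ne y$, the function $s_t(x,y)$ is real analytic in $t>0$. Its limits at zero and infinity are $0$ and $1$ (You and Cho, 2026). A nonconstant, nondecreasing analytic function is strictly increasing. Substitution in the definition of gESS proves (i).

By homogeneity, $k_t(x,x)=Z(t)$. Hence, $p_t(x)/Z(t)=\int s_{t/2}(x,y)\,dP(y)$ is nondecreasing. It equals one when $P=\delta_x$. This proves (ii).

For Corollary 5, let $t_2\to\infty$ in (2). Since $k_{t_2}\to1$, we obtain $k_{t_1}(o,x)\le k_{t_1}(o,x')$. A minimizing geodesic from $o$ lies in a maximal flat and is minimizing there. It therefore has the form $u\mapsto u\theta$, $0\le u\le1$, with $\theta\in[-\pi/2,\pi/2]^r$. All principal angles are nondecreasing along it. ∎

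### A.6 Proof of Proposition 9

Identify $SU(2)$ with the unit quaternions $p+q\mathbf j$, where $p,q\in\mathbb C$. For small $\varepsilon>0$, use the left-invariant metric

$$
\|\omega\mathbf i+\chi\mathbf j\|^2=\varepsilon^2\omega^2+|\chi|^2+\varepsilon^3(\operatorname{Im}\chi)^2,\qquad\omega\in\mathbb R,\ \chi\in\mathbb C.
$$

Its eigenvalues relative to the unit round metric are $(A,B,C)=(\varepsilon^2,1,1+\varepsilon^3)$. The principal Ricci curvatures are $2\{A^2-(B-C)^2\}/(ABC)$ and its cyclic permutations (Milnor, 1976, Theorem 4.3). They are positive because $A,B,C$ satisfy the strict triangle inequalities.

Put $\delta=\varepsilon^4$ and $x=e^{\delta\mathbf j}$. One-parameter subgroups give $\operatorname{dist}(1,x)\le\delta$ and $\operatorname{dist}(1,-1)\le\pi\varepsilon$. Suppose (5) fails. Then a geodesic $g:[0,1]\to SU(2)$ from $1$ to $-x$ has energy

$$
\mathcal E=\int_0^1\|g^{-1}g'\|^2\le\pi^2\varepsilon^2+\delta^2.
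$$

We derive a contradiction for small $\varepsilon$. All implied constants below are absolute, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

Write $g^{-1}g'=\omega\mathbf i+\chi\mathbf j$, and set

$$
\vartheta(u)=\int_0^u\omega,\qquad \xi=e^{2\mathbf i\vartheta}\chi,\qquad ge^{-\mathbf i\vartheta}=p+q\mathbf j .
$$

Then

$$
p'=-q\bar\xi,\qquad q'=p\xi,\qquad p(0)=1,\quad q(0)=0. \tag{11}
$$

Write $\vartheta(1)=m\pi+\varphi$, with $m$ odd and $|\varphi|\le\pi$. The condition $g(1)=-x$ becomes

$$
p(1)=e^{-\mathbf i\varphi}\cos\delta,\qquad q(1)=e^{\mathbf i\varphi}\sin\delta. \tag{12}
$$

Let $L=\|\xi\|_2$, $\mu=\int_0^1\xi$, and $D=\|\xi-\mu\|_2$. Thus, $L^2=|\mu|^2+D^2$.

Since $|p|\le1$, equation (11) gives $|q|\le L$ and $|p-1|\le L^2$. Also, $L^2\le\mathcal E=O(\varepsilon^2)$. Hence, (12) gives $\varphi=O(L^2)$. The bound $\varepsilon^2\vartheta(1)^2\le\mathcal E$ then forces $m=\pm1$. Using $\vartheta(1)^2\ge\pi^2-2\pi|\varphi|$ in the energy bound, we obtain

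$$
\varepsilon^2\|\omega-\vartheta(1)\|_2^2+L^2+\varepsilon^3\|\operatorname{Im}\chi\|_2^2\le\delta^2+2\pi\varepsilon^2|\varphi|. \tag{13}
$$

Since $\varphi=O(L^2)$, it follows that $L=O(\delta)$ and $\|\omega-\vartheta(1)\|_2=O(\varepsilon^3)$. In particular, $\vartheta(u)=m\pi u+O(\varepsilon^3)$ uniformly in $u$.

We next improve the bound on $\varphi$. From (11),

$$
q(u)=\int_0^u\xi+O(\delta^3)=\mu u+O(D+\delta^3).
$$

The first equality at $u=1$, together with (12), gives $\mu=\delta+O(\delta^3)$. The second gives

$$
p(1)=1-\int_0^1q\bar\xi=1-\tfrac12|\mu|^2+O(\delta D+\delta^4).
$$

Taking imaginary parts yields $\varphi=O(\delta D+\delta^4)$.

Finally, $\chi=e^{-2\mathbf i\vartheta}\xi$ is within $D+O(\delta\varepsilon^3)$ of $\delta e^{-2\pi\mathbf imu}$ in $L^2$. Therefore,

$$
\|\operatorname{Im}\chi\|_2+D\ge\delta/\sqrt2-O(\delta\varepsilon^3).
$$

For small $\varepsilon$, this implies $\|\operatorname{Im}\chi\|_2^2+D^2\ge\delta^2/5$. Insert this bound and $L^2=\delta^2+D^2+O(\delta^4)$ in (13). We obtain

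$$
(1-\varepsilon^3)D^2+\tfrac15\varepsilon^3\delta^2\le O(\varepsilon^2\delta D+\delta^4)\le\tfrac12D^2+O(\varepsilon^4\delta^2).
$$

This is impossible for small $\varepsilon$. ∎

### A.7 Proof of Theorem 8

Let $f_t(g)=k_t(1,g)$ for the metric in Proposition 9. Varadhan's formula states that $-4t\log k_t(u,v)\to\operatorname{dist}(u,v)^2$ as $t\downarrow0$ on a compact, connected manifold (Varadhan, 1967). By (5), some $t_0>0$ satisfies

$$
f_{t_0}(-x)f_{t_0}(1)<f_{t_0}(x)f_{t_0}(-1).
$$

By continuity, there are $t_-<t_0<t_+$ with

$$
\frac{f_{t_+}(x)+f_{t_+}(-x)}{f_{t_+}(1)+f_{t_+}(-1)}<\frac{f_{t_-}(x)}{f_{t_-}(1)}. \tag{14}
$$

Consider $SU(2)^{d+1}$. Give the first factor the metric above. Give each other factor the round metric of radius $\rho$, where $\pi^2\rho^2=4t_0\log d$. Let $\Gamma\subset\{\pm1\}^{d+1}$ consist of the sign vectors with product one. This subgroup is central. Hence, $\mathcal G_d=SU(2)^{d+1}/\Gamma$ is a compact, connected Lie group with a left-invariant metric of positive Ricci curvature.

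On a round factor, let $\beta_d(t)\in(0,1)$ be the ratio of the antipodal heat kernel to the diagonal heat kernel. Rescaling and Varadhan's formula give, for fixed $t$,

$$
\beta_d(t)=d^{-t_0/t+o(1)}\qquad(d\to\infty).
$$

The heat kernel of $\mathcal G_d$ is the average of the product kernel over $\Gamma$. Let $X$ be the class of $(x,1,\dots,1)$. Separate the elements of $\Gamma$ according to their first sign. This gives

$$
s_{t/2}(1,X)=\frac{f_t(x)+c_d(t)f_t(-x)}{f_t(1)+c_d(t)f_t(-1)},\qquad
c_d=\frac{(1+\beta_d)^d-(1-\beta_d)^d}{(1+\beta_d)^d+(1-\beta_d)^d}.
$$

Now $d\beta_d(t_-)\to0$ and $d\beta_d(t_+)\to\infty$. Thus, $c_d(t_-)\to0$ and $c_d(t_+)\to1$. Put $t_1=t_-/2$ and $t_2=t_+/2$. For large $d$, inequality (14) gives $s_{t_2}(1,X)<s_{t_1}(1,X)$.

For the measure $(\delta_1+\delta_X)/2$, the ratio $\lambda=\mathrm{gESS}_w(t_2)/\mathrm{gESS}_w(t_1)$ therefore exceeds one. Its $K$-fold product on $\mathcal G_d^K$ has ratio $\lambda^K$. This group also has positive Ricci curvature. Choose $K$ with $\lambda^K>R$. ∎

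### A.8 Proof of Theorem 10

Let $\mathbb Z/d\mathbb Z$ act on the flat torus

$$
(\mathbb R/L\mathbb Z)^d\times(\mathbb R/L^{-1}\mathbb Z).
$$

Its generator cyclically permutes the first $d$ coordinates and translates the last coordinate by $1/(dL)$. The action is free and isometric. Its quotient $\mathcal N$ is a compact, connected, flat manifold.

Let $x,y$ be the classes of $(ue_1,0)$ and $(ve_1,0)$, where $u,v>0$. As $L\to\infty$, the Riemannian-volume kernel of the first factor tends to the Euclidean kernel. The normalized kernel of the short circle tends uniformly to one. Summing over the cyclic group gives

$$
s_t(x,y)\longrightarrow\bar s_t:=\frac{e^{uv/4t}+d-1}{\{(e^{u^2/4t}+d-1)(e^{v^2/4t}+d-1)\}^{1/2}}.
$$

For $d\ge3$, set $S=\log(d-1)$ and $\delta=S^{-2/3}$. Choose

$$
u^2=4t_2Se^{\delta},\qquad v^2=4t_2Se^{-\delta}.
$$

With $\lambda=t_2/t$, the limit becomes

$$
\bar s_t=\frac{e^{\lambda S}+e^S}{\{(e^{\lambda Se^{\delta}}+e^S)(e^{\lambda Se^{-\delta}}+e^S)\}^{1/2}}.
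$$

Now let $d\to\infty$, so that $S\delta\to\infty$ and $S\delta^2\to0$. At $t=t_2$, we have $\lambda=1$ and

$$
\bar s_{t_2}\le2e^{-S(e^\delta-1)/2}\le2e^{-S\delta/2}\to0.
$$

At $t=t_1$, we have a fixed $\lambda>1$ and

$$
\bar s_{t_1}=\{1+o(1)\}\exp\{-\lambda S(\cosh\delta-1)\}\to1.
$$

Choosing first $d$ and then $L$ large makes $s_{t_1}(x,y)$ arbitrarily close to one and $s_{t_2}(x,y)$ arbitrarily close to zero.

On the flat manifold $\mathcal N^n$, let $x_i$ have $y$ in position $i$ and $x$ elsewhere. Any two of these points have overlap $s_t(x,y)^2$. Equal weights give

$$
\mathrm{gESS}_w(t)=\frac{n}{1+(n-1)s_t(x,y)^2}.
$$

Both required inequalities follow. ∎
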